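\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ro}{{\mathbb R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Io}{{\mathbb I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{Optimal escort density operators\\ for non-commuting Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naudts' escort version of the lower bound of Cram\'er and Rao is studied in finite dimension $n$. Once the bound is supplied with a suitable operator ordering, every $\phi$-exponential family without cut-off attains it, whether or not the Hamiltonians commute. Two converse theorems are proved for smooth families, with no relation assumed between a state and its escort. They require that $n\ge4$ and that the averages of the Hamiltonians determine all states of rank at most three. For any regular ordering, an optimal family is, locally on a dense open set, a translated $\phi$-exponential family unless its escorts mutually commute. For an ordering by a fixed homogeneous analytic mean, the classification is global. Either the escort is constant, or the mean is a power difference mean and the family is a Tsallis $q$-exponential family, up to affine changes and one limiting case. The ordinary escort variance forces $q=1/2$.
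\end{abstract}

\section{Introduction}

In classical statistics the exponential families are the models which attain the lower bound of Cram\'er and Rao. Naudts generalized the bound by computing variances in a second family, called the escort. He showed that the new bound is attained by the $\phi$-exponential families, first for probability distributions \cite{N04} and then for density operators \cite{N05}. The quantum result assumes that the Hamiltonians commute. Removing this assumption is the problem with which \cite{N05} ends.

The present paper removes it and determines which optimal families exist when the Hamiltonians are far from commuting. The bound of \cite{N05} has to be modified for this purpose, because it can be attained only if the escort commutes with every Hamiltonian. After an operator ordering has been introduced, attainment follows quickly from the formula of Daleckii and Krein (Theorem \ref{direct}). The main results are the converses, Theorems \ref{converse} and \ref{rigid}. They concern smooth families in finite dimension $n\ge4$, with Hamiltonians whose averages determine the states of rank at most three. A number of Hamiltonians linear in $n$ can satisfy this condition. For commuting Hamiltonians all deformations $\phi$ are on the same footing. In the present setting, if the ordering is given by a fixed homogeneous analytic mean, only powerlaws \cite{T88} and their limiting cases survive.

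The closest earlier work treats the case in which the escort is the state itself. The ordered bounds are then due to Helstrom \cite{H76}, Nagaoka \cite[Ch.~7]{AN00} and Petz \cite{P96,P02}. Gibbs states attain the bound ordered by the logarithmic mean \cite{Ha97,AN00}. That mean is singled out by the vanishing of torsion \cite[Sec.~7.3]{AN00}, and also by duality \cite{GS01}. Nagaoka and Fujiwara \cite{NF23} relate efficient estimation to autoparallel submanifolds and to integrability. Hasegawa and Petz \cite{HP97}, and Gibilisco and Isola \cite{GI03}, classify the monotone metrics obtained by pairing two functions of the state. Their functional equation resembles the one met in Section \ref{secmeans}. They assume from the start that the operators involved are scalar functions of the state, whereas here the corresponding fact is the main thing to be proved. A non-commutative manifold for one particular deformation is constructed in \cite{N18}. On the classical side, \cite{AOM12} characterizes the $q$-exponential family by a conformal relation to the Fisher metric of the state itself, and \cite{DK26} gives recent escort bounds.

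Sections 2 and 3 present the ordered bound and the condition for equality. Section 4 treats the $\phi$-exponential family. The converses are proved in Sections 5 and 6. Section 7 gives examples in dimensions two and three, and Section 8 discusses what remains open.

\section{Ordered escorts and the lower bound of Cram\'er and Rao}

The Hilbert space has finite dimension $n$. Fix self-adjoint operators $H_1,\dots,H_N$, the Hamiltonians, such that $\Io,H_1,\dots,H_N$ are linearly independent. Let $\rho_\theta$ and $\sigma_\theta$ be families of density operators indexed by a connected open set $D\subset\Ro^N$. Assume that $\rho_\theta$ is continuously differentiable and that the escort $\sigma_\theta$ is invertible. Write $\partial_k=\partial/\partial\theta^k$ and
\[
\langle X\rangle_\theta=\Tr\rho_\theta X,\qquad [X]_\theta=\Tr\sigma_\theta X,\qquad Y_k=[H_k]_\theta-H_k .
\]
Repeated indices $k,l$ are summed over. The indices $h,i,j$ label eigenvectors and are summed only where indicated. The subscript $\theta$ is often omitted.

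An \emph{ordering} of $\sigma$ is a linear map $J$ on operators which, in some orthonormal eigenbasis of $\sigma$ with eigenvalues $\sigma_i$, acts as
\[
(JX)_{ij}=m_{ij}X_{ij},\qquad m_{ij}=m_{ji}>0,\qquad m_{ii}=\sigma_i .
\]
Thus $J\Io=\sigma$ and $\Tr JX=[X]$. The ordering is \emph{regular} if, for all $h,i,j$, the difference $m_{ij}-m_{ih}$ has the same sign as $\sigma_j-\sigma_h$, zero included. In that case $m_{ij}$ depends only on the pair $(\sigma_i,\sigma_j)$, any eigenbasis may be used, and $JX=\sigma X$ whenever $X$ commutes with $\sigma$.

A \emph{mean} is a positive real-analytic function $m(s,t)$ on $(0,\infty)^2$ which is symmetric, homogeneous of degree one, strictly increasing in each variable, and satisfies $m(s,s)=s$. It defines a regular ordering by $m_{ij}=m(\sigma_i,\sigma_j)$, and this ordering depends smoothly on $\sigma$. Petz's symmetric monotone metrics \cite{P96} arise from those means for which $m(s,1)$ is operator monotone.

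Given an ordering $J=J_\theta$ of each $\sigma_\theta$, define the covariance and the Fisher information by
\[
V_{kl}=\Tr Y_k\,J(Y_l),\qquad g_{kl}=\Tr(\partial_k\rho)\,J^{-1}(\partial_l\rho).
\]

\begin{proposition}
For all $u,v\in\Ro^N$,
\begin{equation}\label{CR}
\big(u^kv^l\partial_l\langle H_k\rangle_\theta\big)^2\le\big(u^ku^lV_{kl}\big)\big(v^kv^lg_{kl}\big).
\end{equation}
\end{proposition}

\begin{proof}
The form $\Tr X\,J(X')$ is an inner product on self-adjoint operators. Apply Schwarz's inequality to $X=u^kY_k$ and $X'=v^lJ^{-1}(\partial_l\rho)$. Because $\Tr\partial_l\rho=0$, their inner product is $-u^kv^l\partial_l\langle H_k\rangle_\theta$.
\end{proof}

For a regular ordering and commuting operators, (\ref{CR}) is the bound of \cite{N05} with real coefficients. In general that bound combines two different orderings. Its variance $[(u^kY_k)^2]$ is the one given by the arithmetic mean. Its information $\Tr\sigma^{-1}(v^l\partial_l\rho)^2$ is the one given by the harmonic mean. Since $2/(s+t)\le(s^{-1}+t^{-1})/2$, with equality only for $s=t$, the bound (\ref{CR}) with the arithmetic mean is at least as strong. Moreover, equality in the bound of \cite{N05}, for $u=v$ and $u^k\partial_k\rho\ne0$, requires that $u^k\partial_k\rho$ commute with $\sigma$. By the equality case of Schwarz's inequality, $u^kH_k$ then commutes with $\sigma$ as well.

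\section{Optimal escort families}

As in \cite{N05}, the bound is called \emph{optimal} if equality holds whenever $u=v$, at every $\theta$. It is understood that $g$ is non-degenerate.

\begin{proposition}
The bound (\ref{CR}) is optimal if and only if there is a nowhere vanishing function $Z(\theta)$ such that
\begin{equation}\label{opt}
\partial_k\rho_\theta=Z(\theta)\,J_\theta(Y_k),\qquad k=1,\dots,N .
\end{equation}
\end{proposition}

\begin{proof}
The $Y_k$ are linearly independent. Optimality therefore means that for each $u\neq0$ one has $u^kJ^{-1}(\partial_k\rho)=z(u)\,u^kY_k$ with $z(u)\ne0$. Comparing $u$, $u'$ and $u+u'$ shows that $z$ does not depend on $u$.
\end{proof}

If $\rho,\sigma,J$ are smooth, meaning $C^\infty$ in $\theta$, then so is $Z=g_{11}/\Tr Y_1\partial_1\rho$. Its sign is then constant, and is reversed by changing the signs of all $H_k$. From now on optimality includes the convention $Z>0$, and $S=Z\sigma$ denotes the unnormalized escort.

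One remark will be used repeatedly. If $\partial_k\rho=ZJ(y_k-H_k)$ for some numbers $y_k$, then taking the trace gives $y_k=[H_k]$, so that (\ref{opt}) holds.

\section{$\phi$-exponential family and variational principle}

Let $\phi$ be positive and continuous on $(0,\infty)$. Put $\ln_\phi u=\int_1^u\dd v/\phi(v)$ and let $\exp_\phi$ be the inverse function. Let $H_0$ be one more self-adjoint operator; the case considered in \cite{N05} is $H_0=0$. Set
\begin{equation}\label{phiexp}
A_\theta=G(\theta)-H_0-\theta^kH_k,\qquad \rho_\theta=\exp_\phi(A_\theta),
\end{equation}
where $G$ is fixed by $\Tr\rho_\theta=1$. Assume that for $\theta\in D$ the spectrum of $A_\theta$ lies in the range of $\ln_\phi$, so that no cut-off occurs. Take the escort $\sigma=\phi(\rho)/Z$ with $Z=\Tr\phi(\rho)$. In an eigenbasis of $\rho$, with eigenvalues $r_i$, define an ordering by
\begin{equation}\label{phiord}
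Z\,m_{ij}=\frac{r_i-r_j}{\ln_\phi r_i-\ln_\phi r_j},
\end{equation}
read as $\phi(r_i)$ when $r_i=r_j$. If $\phi$ is strictly increasing, then $\ln_\phi$ is strictly concave and this ordering is regular. Finally, let $I_\phi(\tau)=-\Tr\Phi(\tau)$ with $\Phi(u)=\int_1^u\ln_\phi v\,\dd v$. Up to a constant this is the entropy of \cite{N05}.

The formula of Daleckii and Krein \cite[Thm.~V.3.3]{B97} states the following. If $f$ is $C^1$ and $A$ is self-adjoint with eigenvalues $a_i$, then in an eigenbasis of $A$ the derivative of $A\mapsto f(A)$ multiplies the entry $(i,j)$ by $(f(a_i)-f(a_j))/(a_i-a_j)$. The quotient is read as $f'(a_i)$ when $a_i=a_j$.

\begin{theorem}\label{direct}
For arbitrary Hamiltonians, the family (\ref{phiexp}) without cut-off, with escort $\phi(\rho)/Z$ and ordering (\ref{phiord}), makes the bound (\ref{CR}) optimal. Among invertible density operators $\tau$, the state $\rho_\theta$ minimizes $\Tr\tau(H_0+\theta^kH_k)-I_\phi(\tau)$. The minimum $F(\theta)$ satisfies
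\[
\partial_kF=\langle H_k\rangle_\theta,\qquad \partial_k\partial_lF=-ZV_{kl}=-g_{kl}/Z .
\]
\end{theorem}

\begin{proof}
The function $G$ is $C^1$ by the implicit function theorem. The formula of Daleckii and Krein gives $\partial_k\rho=ZJ(\partial_kG-H_k)$, and hence (\ref{opt}).

The minimum principle follows as in \cite{N05}. Insert $\ln_\phi\rho=A_\theta$ into Klein's inequality $\Tr\big(\Phi(\tau)-\Phi(\rho)-(\tau-\rho)\ln_\phi\rho\big)\ge0$, which holds because $\Phi$ is convex. Next,
\[
\partial_kF=\langle H_k\rangle+\Tr(\partial_k\rho)(H_0+\theta^lH_l+\ln_\phi\rho)=\langle H_k\rangle+G\Tr\partial_k\rho=\langle H_k\rangle .
\]
The second derivatives follow from (\ref{opt}).
\end{proof}

\section{A converse}

Call the Hamiltonians \emph{separating} if no density operator of rank at most three has the same averages of $H_1,\dots,H_N$ as a different density operator of any rank. This holds when $N=n^2-1$, but far fewer Hamiltonians may be enough. By \cite[Thm.~2]{C13}, applied to rank three, there are separating sets with $N\le13n-43$ for every $n\ge8$.

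\begin{theorem}\label{converse}
Let $n\ge4$ and let the Hamiltonians be separating. Assume that $\rho_\theta,\sigma_\theta,J_\theta$ are smooth, that each $J_\theta$ is regular, and that the bound is optimal. Then every point of a dense open set $D'\subset D$ has a neighbourhood on which $[H_k]_\theta=\partial_kG$ for some function $G$, and on which one of the following holds.
\begin{itemize}
\item[(a)] The escort has simple spectrum, and
\[
\rho_\theta=C+R_\theta,\qquad S_\theta=\phi(R_\theta),\qquad R_\theta=\exp_\phi\big(G(\theta)-H_0-\theta^kH_k\big).
\]
Here $C,H_0$ are constant self-adjoint operators and $\phi$ is smooth and positive, but not necessarily monotone. The ordering is (\ref{phiord}), formed with the eigenvalues of $R_\theta$.
\item[(b)] All $\sigma_\theta$ are diagonal in one fixed basis. In this basis, for $i\ne j$, the number $Zm_{ij}$ is constant and $\rho_{ij}$ is affine in $\theta$. On the diagonal, $\rho_{ii}=f_i(a_i)$ and $S_{ii}=f_i'(a_i)$ for some functions $f_i$, with $a_i=G-\theta^k(H_k)_{ii}$.
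\end{itemize}
\end{theorem}

The proof uses Cartan's method of moving frames. The number of distinct eigenvalues of $\sigma_\theta$ is lower semicontinuous and bounded, so it is locally constant on a dense open set. Near a point of this set the multiplicities are constant, and there is a smooth unitary $U(\theta)$ which diagonalizes $\sigma_\theta$. Introduce the matrices of complex one-forms
\[
\xi=U^\dagger Y_kU\,\dd\theta^k,\qquad \zeta=U^\dagger(\dd\rho)U,\qquad \Omega=U^\dagger\dd U,
\]
and the scalar two-form $\omega=\dd[H_k]_\theta\wedge\dd\theta^k$. They satisfy $\overline{\xi_{ij}}=\xi_{ji}$, $\overline{\zeta_{ij}}=\zeta_{ji}$ and $\overline{\Omega_{ij}}=-\Omega_{ji}$. Differentiation gives
\begin{equation}\label{struct}
\begin{gathered}
\dd\xi+\Omega\wedge\xi+\xi\wedge\Omega=\omega\Io,\qquad
\dd\zeta+\Omega\wedge\zeta+\zeta\wedge\Omega=0,\\
\dd\Omega=-\Omega\wedge\Omega .
\end{gathered}
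\end{equation}
With $M_{ij}=Zm_{ij}$, condition (\ref{opt}) reads $\zeta_{ij}=M_{ij}\xi_{ij}$. The $M_{ij}$ are smooth because $J$ and $U$ are.

A \emph{line} of a matrix is a row or a column. The separation hypothesis enters only through the following fact.

\begin{lemma}
At each point, the entries of $\xi$ which lie in the union of any three lines are linearly independent over the complex numbers.
\end{lemma}

\begin{proof}
A linear relation among them gives an operator $T$ of rank at most three with $\Tr TY_k=0$ for all $k$. After multiplication by a phase, $t=\Tr T$ is real and non-negative. The operator $K=T-t\sigma$ satisfies $\Tr K=\Tr KH_k=0$. So do $K_1=(K+K^\dagger)/2$ and $K_2=(K-K^\dagger)/2{\rm i}$.

The quadratic forms of $K_1$ and $K_2$ are non-positive on $\ker T$. Hence each of them has at most three positive eigenvalues. If one of them were non-zero, its normalized positive and negative parts would be different density operators with the same averages, the first of rank at most three. This is excluded. Thus $T=t\sigma$. Since $\sigma$ has rank $n\ge4$, it follows that $T=0$.
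\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
\emph{Step 1: the rotation of the eigenbasis.}
Let $i\ne j$. Substituting $\zeta_{ij}=M_{ij}\xi_{ij}$ into (\ref{struct}) and eliminating $\dd\xi_{ij}$ gives
\begin{multline}\label{key}
\dd M_{ij}\wedge\xi_{ij}+\sum_{h\ne i}(M_{hj}-M_{ij})\,\Omega_{ih}\wedge\xi_{hj}\\
+\sum_{h\ne j}(M_{ih}-M_{ij})\,\xi_{ih}\wedge\Omega_{hj}=0 .
\end{multline}
Each entry of $\xi$ in row $i$ or column $j$ occurs exactly once. These entries are independent. By Cartan's lemma, the one-forms which multiply them lie in their span, denoted by $W_{ij}$.

Suppose that $\sigma_i\ne\sigma_h$. By regularity, the first sum in (\ref{key}) shows that $\Omega_{ih}\in W_{ij}$ for every $j\ne i$. The second sum, with the indices renamed, shows that $\Omega_{ih}\in W_{jh}$ for every $j\ne h$. Choose $j$ different from $i$ and $h$. By the Lemma, $W_{ih}\cap W_{ij}$ is the span of row $i$, and $W_{ih}\cap W_{jh}$ is the span of column $h$. These two spans meet in the multiples of $\xi_{ih}$. Therefore
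\begin{equation}\label{rot}
\Omega_{ih}=c_{ih}\,\xi_{ih}\qquad\text{if }\sigma_i\ne\sigma_h,
\end{equation}
with smooth functions satisfying $c_{hi}=-\overline{c_{ih}}$. Put $c_{ih}=0$ if $\sigma_i=\sigma_h$.

\emph{Step 2: a dichotomy.}
Insert (\ref{rot}) into (\ref{key}) and take the exterior product with $\xi_{ij}$. Terms to which (\ref{rot}) does not apply have coefficient zero, by regularity. The forms $\xi_{ij}\wedge\xi_{ih}\wedge\xi_{hj}$ with $h\ne i,j$ are independent. Hence, for distinct $i,h,j$,
\[
(M_{hj}-M_{ij})\,c_{ih}+(M_{ih}-M_{ij})\,c_{hj}=0 .
\]
The first term vanishes exactly when $c_{ih}=0$, and the second exactly when $c_{hj}=0$. Also $|c_{ij}|=|c_{ji}|$. Consequently, at each point either all $c_{ij}$ with $i\ne j$ vanish or none does. The latter is an open condition. To prove density of $D'$ it is therefore enough to treat a small ball on which one alternative holds throughout.

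\emph{Step 3: all $c_{ij}$ vanish.}
Then $\Omega$ is block diagonal, so the spectral projections of $\sigma$ are constant. Choose $U$ constant. Equation (\ref{key}) becomes $\dd M_{ij}\wedge\xi_{ij}=0$. A real multiple of $\xi_{ij}$ is also a multiple of $\xi_{ji}$, and so vanishes by the Lemma. Thus $M_{ij}$ is constant for $i\ne j$. Since $\xi_{ij}=-(H_k)_{ij}\dd\theta^k$, the entry $\rho_{ij}$ is affine.

On the diagonal, $\dd\xi_{ii}=\omega$ and $\xi_{ii}=\dd\rho_{ii}/M_{ii}$. This gives $\omega\wedge\xi_{ii}=0$ for every $i$. A two-form whose product with each of three independent one-forms vanishes is zero. Hence $\omega=0$ and $[H_k]=\partial_kG$ for some $G$. Now $\dd\rho_{ii}=M_{ii}\dd a_i$ with $\dd a_i=\xi_{ii}\ne0$, and (b) follows locally.

\emph{Step 4: no $c_{ij}$ vanishes.}
The spectrum of $\sigma$ is then simple. Let $\chi$ stand for either $\xi$ or $\zeta$. In both cases $\chi_{ij}=w_{ij}\Omega_{ij}$ for $i\ne j$, with non-zero functions satisfying $w_{ji}=-\overline{w_{ij}}$. The entry $(i,j)$ of the equation for $\chi$ in (\ref{struct}), combined with $\dd\Omega=-\Omega\wedge\Omega$, is
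\[
(\dd w_{ij}+\chi_{ii}-\chi_{jj})\wedge\Omega_{ij}+\sum_{h\ne i,j}(w_{ih}+w_{hj}-w_{ij})\,\Omega_{ih}\wedge\Omega_{hj}=0 .
\]
The terms containing $\Omega_{ii}$ and $\Omega_{jj}$ have cancelled. Taking the product with $\Omega_{ij}$ and using the Lemma gives $w_{ij}=w_{ih}+w_{hj}$ for distinct indices. Exchanging $h$ and $j$ shows that $w_{hj}=-w_{jh}$, so the $w_{ij}$ are real. The real form $\dd w_{ij}+\chi_{ii}-\chi_{jj}$ is then a multiple of $\xi_{ij}$. As in Step 3, it vanishes.

Put $b_1=0$ and $b_j=w_{1j}$ for $j>1$, and let $B=U\diag(b)U^\dagger$. Then $w_{ij}=b_j-b_i$ and $\dd b_j=\chi_{jj}-\chi_{11}$. Since $U^\dagger(\dd B)U=\diag(\dd b)+\Omega\diag(b)-\diag(b)\Omega$, one obtains
\begin{equation}\label{integ}
U\chi U^\dagger=\dd B+\chi_{11}\Io .
\end{equation}

Take first $\chi=\zeta$. The left side of (\ref{integ}) is $\dd\rho$, which is traceless. Hence $\rho=C+R$, where $C$ is constant and $R=B-(\Tr B/n)\Io$. The operator $R$ is of the form $U\diag(r)U^\dagger$, and
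\begin{equation}\label{req}
\dd r_i=M_{ii}\xi_{ii},\qquad (r_j-r_i)\Omega_{ij}=M_{ij}\xi_{ij}\quad(i\ne j).
\end{equation}

Take next $\chi=\xi$, with its own $b$ and $B$. The exterior derivative of (\ref{integ}) gives $\omega=\dd\xi_{11}$. Since $\xi_{ii}-\xi_{11}$ is exact, $\omega=\dd\xi_{ii}$ for every $i$. By (\ref{req}), $\omega\wedge\xi_{ii}=0$, and so $\omega=0$ as before. Write $[H_k]=\partial_kG$ and $\xi_{11}=\dd a_1$. Put $a_j=a_1+b_j$ and $A=U\diag(a)U^\dagger$. Then $\dd A=Y_k\dd\theta^k$, so that $A=G-H_0-\theta^kH_k$ with $H_0$ constant. The $a_i$ are distinct, $\dd a_i=\xi_{ii}$, and (\ref{req}) becomes
\begin{equation}\label{divdiff}
\dd r_i=M_{ii}\,\dd a_i,\qquad M_{ij}=\frac{r_j-r_i}{a_j-a_i}\quad(i\ne j).
\end{equation}

Because $\dd a_i\ne0$, locally $r_i=f_i(a_i)$ with $f_i'(a_i)=M_{ii}>0$. Because $M_{ij}>0$, the $r_i$ are ordered in the same way as the $a_i$. After shrinking the neighbourhood, the $f_i$ live on disjoint intervals and extend to one smooth function $f$ with $f'>0$. Thus $R=f(A)$ and $S=f'(A)$.

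By moving a multiple of $\Io$ from $C$ to $R$, one can make $f$ positive on a compact interval containing the spectra. Choose $\phi$ equal to $f'\circ f^{-1}$ on the image of this interval. Then $\ln_\phi f(a)-a$ is constant there, and the constant can be absorbed into $H_0$. This proves (a).
\end{proof}

\section{Fixed means and powerlaws}\label{secmeans}

In Theorem \ref{converse} the ordering may be adapted to the family. Suppose now that it is prescribed by a mean. For real $p$ define
\[
\ell_p(s)=\int_1^su^{p-1}\dd u,\qquad
m_p(s,t)=\frac{\ell_p(s)-\ell_p(t)}{\ell_{p-1}(s)-\ell_{p-1}(t)},\qquad m_p(s,s)=s .
\]
These are the \emph{power difference means}. The values $p=2,1,\frac12,-1$ give the arithmetic, logarithmic, geometric and harmonic means. The number $m_p(s,t)$ is the average of $u$ between $s$ and $t$ with weight $u^{p-2}$. For $s\ne t$ it is strictly increasing in $p$, because its derivative is the covariance of $u$ and $\ln u$.

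\begin{theorem}\label{rigid}
Let $n\ge4$ and let the Hamiltonians be separating. Let $\rho_\theta,\sigma_\theta$ be smooth families, and let the ordering be given by a mean $m$. The bound is optimal if and only if, for some smooth $Z>0$ and $S=Z\sigma$, one of the following holds on all of $D$.
\begin{itemize}
\item[(i)] $S$ is constant and $\rho_\theta=C+\theta^kZJ(Y_k)$ with $C$ constant.
\item[(ii)] $m=m_p$ for some $p\in\Ro$, and
\begin{equation}\label{power}
\rho_\theta=C+\kappa\,\ell_p(S_\theta),\qquad \kappa\,\ell_{p-1}(S_\theta)=G(\theta)-H_0-\theta^kH_k ,
\end{equation}
for a real constant $\kappa\ne0$, constant self-adjoint operators $C,H_0$, and a function $G$.
\end{itemize}
\end{theorem}

\begin{proof}
By homogeneity, $ZJ$ multiplies the entry $(i,j)$ by $m(s_i,s_j)$, where the $s_i$ are the eigenvalues of $S$. For $m=m_p$ the formula of Daleckii and Krein therefore gives
\begin{equation}\label{chain}
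\partial_k\ell_p(S)=ZJ\big(\partial_k\ell_{p-1}(S)\big).
\end{equation}
So (ii) implies (\ref{opt}). Clearly (i) does as well.

Conversely, assume optimality and apply Theorem \ref{converse}. On a neighbourhood of type (b), all $m(s_i,s_j)$ with $i\ne j$ are constant. Compare two of its points. If $s_1$ is larger at the second point, then $s_2$ and $s_3$ must both be smaller there, and $m(s_2,s_3)$ changes. The same argument applies to every eigenvalue. Hence $S$ is constant on the neighbourhood.

Consider a neighbourhood of type (a), with $f=\exp_\phi$. For $i\ne j$ the forms $\dd a_i$ and $\dd a_j$ are independent. So (\ref{divdiff}) gives
\[
m\big(f'(a),f'(b)\big)=\frac{f(b)-f(a)}{b-a}
\]
for all $(a,b)$ in a product of small intervals around $a_i$ and $a_j$. Differentiate with respect to $a$, and write $s=f'(a)$, $t=f'(b)$. The result is
\begin{equation}\label{der}
f''(a)\,\partial_sm(s,t)=\frac{m(s,t)-s}{b-a}.
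\end{equation}
The right side is non-zero because $s\ne t$. Hence $f'$ has a smooth inverse $\alpha_i$ near $s_i$. Put $\beta_i=f\circ\alpha_i$, so that $\beta_i'(s)=s\alpha_i'(s)$. Equation (\ref{der}) becomes
\[
\frac{\alpha_j(t)-\alpha_i(s)}{\alpha_i'(s)}=\frac{m(s,t)-s}{\partial_sm(s,t)} .
\]
The right side is homogeneous of degree one. Its derivative with respect to $t$, which equals $\alpha_j'(t)/\alpha_i'(s)$, is therefore annihilated by $s\partial_s+t\partial_t$. This means that
\[
t\,\alpha_j''(t)/\alpha_j'(t)=s\,\alpha_i''(s)/\alpha_i'(s).
\]
Both sides equal a constant $p-2$, which is the same for all indices. Up to additive constants one finds $\alpha_i=\kappa_i\ell_{p-1}$ and $\beta_i=\kappa_i\ell_p$, with $\kappa_i\ne0$.

These expressions are analytic on $(0,\infty)$. Since $m$ is analytic, the identity
\[
m(s,t)\big(\alpha_j(t)-\alpha_i(s)\big)=\beta_j(t)-\beta_i(s)
\]
extends to all $s,t>0$. At $t=s$ it reads $s(\alpha_j-\alpha_i)=\beta_j-\beta_i$. Differentiating and using $\beta_i'=s\alpha_i'$ gives $\alpha_j=\alpha_i$, and then $\beta_j=\beta_i$. Thus $m=m_p$. Moreover $\rho-\kappa\ell_p(S)$ is constant on the neighbourhood, where $\kappa$ is the common value of the $\kappa_i$.

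It remains to join the neighbourhoods. If none is of type (a), then $\dd S=0$ on $D'$, hence on $D$, and (i) follows from (\ref{opt}). Otherwise $m=m_p$ for a unique $p$. On $D'$ one then has $\dd\ell_p(S)=\mu\,\dd\rho$ with $\mu$ locally constant: it equals $1/\kappa$ in case (a) and $0$ in case (b). Since $\partial_1\rho$ never vanishes, the formula
\[
\mu=\Tr\big(\partial_1\ell_p(S)\,\partial_1\rho\big)\big/\Tr(\partial_1\rho)^2
\]
extends $\mu$ smoothly to $D$. By density and connectedness, $\mu$ is a non-zero constant $1/\kappa$, and $\dd\rho=\kappa\,\dd\ell_p(S)$ on $D$. This is the first equation of (\ref{power}). Comparison of (\ref{opt}) with (\ref{chain}) gives $\kappa\,\partial_k\ell_{p-1}(S)=Y_k$. Hence the traceless part of $\kappa\ell_{p-1}(S)+\theta^kH_k$ is constant, which is the second equation.
\end{proof}

For $p\ne0$ put $q=1/p$, $\lambda=\kappa q$ and $R=S^p$, and write $\exp_q$ for the deformed exponential with $\phi(u)=u^q$. After a redefinition of $C$, equation (\ref{power}) reads
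\[
\rho=C+\lambda R,\qquad R=\exp_q\Big(\frac{G-H_0-\theta^kH_k}{\lambda}\Big),\qquad \sigma=\frac{R^q}{\Tr R^q}.
\]
This is an affine image of a $q$-exponential family, with the usual escort of Tsallis' thermostatistics. The limiting case $p=0$ corresponds to $\phi(u)=e^{u/\kappa}$.

The mean thus determines $q$. In particular, the ordinary escort variance $[X^2]-[X]^2$ used in \cite{N05} corresponds to the arithmetic mean, and forces $q=1/2$ unless the escort is constant. It is known that $m_p(s,1)$ is operator monotone exactly when $-1\le p\le2$ \cite{HK99}. Among positive exponents, the ordering therefore comes from a monotone metric exactly when $q\ge1/2$.

The separation hypothesis can be dropped if one rule for choosing the escort is required to work for all pairs of Hamiltonians.

\begin{corollary}
Let $n\ge4$ and fix a mean $m$. Let $\rho\mapsto\sigma(\rho)$ be a smooth map from an open set $O$ of invertible density operators to invertible density operators. Assume that for every pair $H_1,H_2$, linearly independent together with $\Io$, each point of $O$ lies on a smooth two-parameter family which is optimal with escort $\sigma(\rho_\theta)$. Then near each point of $O$ either $\sigma$ is constant, or $m=m_p$ and $\rho=C+\kappa\,\ell_p\big(Z(\rho)\sigma(\rho)\big)$ with $Z>0$ and constant $C$ and $\kappa\neq0$.
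\end{corollary}

\begin{proof}
Choose $N=n^2-1$ Hamiltonians. The vector fields $X_k=J(Y_k)$ form a frame on $O$. Let $\vartheta^k$ be the dual coframe. By (\ref{opt}), any two fields $X_u=u^kX_k$ and $X_v=v^kX_k$, with $u,v$ constant and independent, are tangent to a surface through any given point. So their Lie bracket lies in their span.

At a fixed point, the bracket with $X_u$ therefore induces a map on $\Ro^N/\Ro u$ for which every non-zero vector is an eigenvector. This map is a scalar $\gamma(u)$. Taking traces shows that $\gamma$ is linear in $u$ and smooth on $O$. By antisymmetry the bracket of $X_u$ and $X_v$ equals $\gamma(u)X_v-\gamma(v)X_u$. With $\gamma$ regarded as a one-form, this says that $\dd\vartheta^k=-\gamma\wedge\vartheta^k$.

Differentiating gives $\dd\gamma\wedge\vartheta^k=0$ for all $k$, and so $\dd\gamma=0$. Locally $\gamma=-\dd\ln Z$, and the forms $\vartheta^k/Z$ are closed. They are the differentials of coordinates $\theta^k$ in which (\ref{opt}) holds. Theorem \ref{rigid} now applies.
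\end{proof}

Suppose in addition that $\sigma(\rho)$ commutes with $\rho$ and is not locally constant. Then $C$ commutes with the right side of the second equation in (\ref{power}), whose traceless part ranges over an open set. So $C$ is a scalar, and locally the escort is proportional to $|\rho-c|^q$, with $c$ a real constant, or to $e^{\rho/\kappa}$. For $\sigma(\rho)=\rho$, a state with three distinct eigenvalues leaves only $p=1$. This recovers, for $n\ge4$, the characterization of the logarithmic mean in \cite[Sec.~7.3]{AN00}.

\section{Examples}

Some hypothesis on the Hamiltonians is needed in Theorem \ref{rigid}. Indeed, for commuting Hamiltonians the families of \cite{N05} are optimal for every $\phi$ and every mean. The next two examples concern the dimension. Both have $N=n^2-1$, so the Hamiltonians are separating.

\paragraph{Theorem \ref{rigid} fails for $n=2$.}
Let the $H_k$ be the Pauli matrices, $t=|\theta|>0$ and $\nu=-\theta^kH_k/t$. Take $\rho=(\Io+r(t)\nu)/2$ and $\sigma=(\Io+s(t)\nu)/2$ with $0<r,s<1$. The radial and the tangential components of (\ref{opt}) are
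\[
r'=Z(1-s^2),\qquad r/t=Z\,m(1+s,1-s).
\]
For any mean $m$ and any smooth function $s(t)$, these equations can be solved locally for $r$ and $Z>0$. So every mean admits optimal families with a non-constant escort.

\paragraph{Theorem \ref{converse} fails for $n=3$.}
Work near an invertible density operator with distinct eigenvalues $r_1,r_2,r_3$. Let $A$ and $S$ have the same eigenvectors as $\rho$, with eigenvalues
\begin{align*}
a_1&=\ln r_1+2\epsilon r_1r_2, & s_1^{-1}&=r_1^{-1}+2\epsilon(r_2-r_1),\\
a_2&=\ln r_2+\epsilon r_1^2, & s_2^{-1}&=r_2^{-1}-2\epsilon r_1,\\
a_3&=\ln r_3, & s_3^{-1}&=r_3^{-1}+2\epsilon r_1 .
\end{align*}
Put $Z=\Tr S$, $\sigma=S/Z$, and $Zm_{ij}=(r_i-r_j)/(a_i-a_j)$ for $i\ne j$. Let the $H_k$ be a basis of the traceless self-adjoint operators, and write the traceless part of $A$ as $-\theta^kH_k$. For $\epsilon=0$ the $\theta^k$ are coordinates and the ordering is regular. Both properties persist locally for small $\epsilon\ne0$.

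Using $\dd r_1+\dd r_2+\dd r_3=0$, one checks that $\dd r_i/s_i-\dd a_i=2\epsilon r_1\dd r_3$ for each $i$. Hence $\dd\rho=ZJ(\dd A+2\epsilon r_1\dd r_3\,\Io)$, and the bound is optimal. However, $\omega=2\epsilon\,\dd r_1\wedge\dd r_3$ vanishes nowhere. So $[H_k]_\theta$ is not a gradient on any open set.

\section{Summary and discussion}

In finite dimension and without cut-off, the optimality theorem of \cite{N05} holds for arbitrary Hamiltonians once the bound is ordered by (\ref{phiord}). For $n\ge4$ and separating Hamiltonians, the smooth optimal families with a regular ordering have been described locally on a dense open set. Those ordered by a fixed mean have been classified globally. In the latter case non-commutativity alone forces the powerlaw form of a non-constant escort, with the exponential form as a limiting case.

The bound (\ref{CR}) concerns each observable $u^kH_k$ separately. Nothing is claimed about a joint measurement of non-commuting Hamiltonians.

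The restriction $n\ge4$ is necessary in Theorem \ref{converse}. Whether Theorem \ref{rigid} holds for $n=3$ is not decided here, because the ordering in the last example was adapted to the family. It is also left open whether a number of generic Hamiltonians independent of $n$ already implies rigidity, and how much of the classification survives in infinite dimension.

\end{document}
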